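# A Short Proof Of The Representation Theorem For $*$-Dualities

Claude

*Autonomous unpublished manuscript*

Martínez-Legaz and Singer proved that, if $*$ is a commutative and associative operation on $\overline R=[-\infty,+\infty]$ which has a neutral element and distributes over all infima, then the $*$-dualities $\overline R^X\to\overline R^W$ correspond bijectively to the coupling functions on $X\times W$. We shorten the classical argument to two one-line identities, each used twice. We also give direct proofs of their principal results on dual mappings. Finally, we show that the correspondence holds for all non-empty $X$ and $W$ exactly when $*$ is associative, has a neutral element and distributes over all infima on both sides.

*Keywords:* Generalized conjugation, dualities, coupling functions.

*2020 Mathematics Subject Classification:* 06A15, 06F07.

## 1. Introduction

A basic problem of generalized conjugation theory is to recognize, from the formal properties of an operator, that it comes from a coupling function. Let us recall the setting in which Martínez-Legaz and Singer [7] treated this problem.

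Throughout, $X$ and $W$ are non-empty sets and $*$ is a binary operation on $\overline R$, with *conjugate* $a\,\overline*\,c=-((-a)*c)$. Functions are ordered and combined pointwise, and elements of $\overline R$ also stand for constant functions. Index sets may be empty, with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. One says that

a) $*$ satisfies *condition* $(\alpha)$, if

$$(\inf_{i\in I}b_i)*c=\inf_{i\in I}(b_i*c)\qquad(\{b_i\}_{i\in I}\subseteq\overline R,\ c\in\overline R);\tag{1.1}$$

b) a mapping $\Delta\colon\overline R^X\to\overline R^W$ is a *duality*, if

$$(\inf_{i\in I}f_i)^\Delta=\sup_{i\in I}f_i^\Delta\qquad(\{f_i\}_{i\in I}\subseteq\overline R^X);\tag{1.2}$$

c) a duality $\Delta$ is a *$*$-duality*, if

$$(f*d)^\Delta=f^\Delta\,\overline*\,d\qquad(f\in\overline R^X,\ d\in\overline R).\tag{1.3}$$

The main representation theorem of [7] is its theorem 4.14. For a commutative and associative $*$ with a neutral element, satisfying $(\alpha)$, it identifies the $*$-dualities with the mappings

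$$f^\Delta(w)=\sup_{x\in X}\{\psi(x,w)\,\overline*\,f(x)\}\qquad(f\in\overline R^X,\ w\in W),\tag{1.4}$$

where the *coupling function* $\psi\colon X\times W\to\overline R$ is uniquely determined. It contains the earlier representations of conjugations [11] and of $\vee$-dualities [6].

The proof in [7] makes four separate verifications. It expands a function in indicator functions (lemma 4.6), recovers $\psi$ from $\Delta$ (theorem 4.7), and checks (1.2) and (1.3) by two chains of eleven and six equalities (theorem 4.9).

Up to a change of sign, the theorem also describes the homomorphisms between free modules over a quantale, a theory going back to Joyal and Tierney [4]. The closest treatment known to us is that of Russo [9, theorems 5.7 and 5.19]. He shows separately that kernel transforms are residuated homomorphisms, that they determine their kernels, and that they exhaust the homomorphisms (see also [8, section 4.4]). Related kernel theorems, again proved by expansion in indicator-type functions, are given by Akian, Gaubert and Kolokoltsov [1, theorem 2.1] and by Litvinov and Shpiz [5, theorem 1 and proposition 4].

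Here we reduce the four verifications to two, and we use no lemma, residuation or module theory. By symmetry, the expansion and the recovery of $\psi$ are the same identity. Likewise, (1.2) and (1.3) are two cases of a single interchange of infima.

The gain is one of economy, and it is smaller relative to the module-theoretic proof than relative to [7]. We claim no new principle. The expansion is the classical one, the reading of conjugations as linear mappings appears in [1, remark 2.9], and our pairing is the idempotent scalar product (see [5]). The interchange is the one behind matrix multiplication (compare [10, theorem 2.3]), and treating infima and scalars together is familiar from weighted colimits (see [12]).

Section 2 contains the whole proof. In Section 3 we shall obtain the results of [7] on the dual of a $*$-duality (its theorems 3.7, 4.19 and 4.25). In Section 4 (Appendix) we shall determine which assumptions of the representation theorem are necessary.

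## 2. Representation of $*$-dualities by coupling functions

If $e$ is a neutral element for $*$ and $x\in X$, let $\chi_x\in\overline R^X$ be equal to $e$ at $x$ and to $+\infty$ elsewhere.

**Theorem 2.1** ([7, theorem 4.14]). *Let $*$ be commutative and associative, have a neutral element $e$ and satisfy $(\alpha)$. For any mapping $\Delta\colon\overline R^X\to\overline R^W$, the following are equivalent:*

$1^\circ$. *$\Delta$ is a $*$-duality.*

$2^\circ$. *Formula* (1.4) *holds for some coupling function $\psi$.*

*The function $\psi$ is then necessarily*

$$\psi(x,w)=(\chi_x)^\Delta(w)\qquad(x\in X,\ w\in W).\tag{2.1}$$

**Proof.** By $(\alpha)$ and commutativity, $*$ distributes over infima in each argument. The empty infimum gives $c*(+\infty)=+\infty$. For $k,f\in\overline R^X$ put $\langle k,f\rangle=\inf_{x\in X}\{k(x)*f(x)\}$. Then

$$\langle k,\chi_y\rangle=k(y)\qquad(y\in X),\tag{2.2}$$

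since the term with $x=y$ is $k(y)*e$ and all other terms are $+\infty$. By distributivity and associativity,

$$\langle k,\inf_{i\in I}(f_i*d)\rangle=\inf_{x\in X,\,i\in I}\{k(x)*f_i(x)*d\}=\inf_{i\in I}\{\langle k,f_i\rangle*d\}.\tag{2.3}$$

Fix $w\in W$ and put $L(f)=-f^\Delta(w)$. On changing signs, conditions (1.2) and (1.3) at $w$ become

$$L(\inf_{i\in I}f_i)=\inf_{i\in I}L(f_i),\qquad L(f*d)=L(f)*d,\tag{2.4}$$

while (1.4) at $w$ becomes $L=\langle k,\cdot\rangle$, with $k=-\psi(\cdot,w)$.

$2^\circ\Rightarrow1^\circ$. If $L=\langle k,\cdot\rangle$, then (2.3) gives (2.4): take first $d=e$, and then a one-element set $I$. Also, (2.2) gives $k(x)=L(\chi_x)$, which is (2.1).

$1^\circ\Rightarrow2^\circ$. Since $\chi_y(x)=\chi_x(y)$ and $*$ is commutative, (2.2) with $k=f$ says that $f=\inf_{x\in X}\{\chi_x*f(x)\}$. Hence (2.4) gives $L(f)=\inf_{x\in X}\{L(\chi_x)*f(x)\}$, that is, $L=\langle k,\cdot\rangle$ with $k(x)=L(\chi_x)$. $\square$

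**Remark 2.2.** a) Associativity was used only in (2.3). Without it, every $*$-duality still has exactly one representation (1.4), given by (2.1).

b) The expansion $f=\inf_x\{\chi_x*f(x)\}$ requires only $e*c=c$ and $(+\infty)*c=+\infty$ for all $c$. Indeed, at a point $y$ the term with $x=y$ is then $f(y)$ and all other terms are $+\infty$. These two rules therefore suffice for $1^\circ\Rightarrow2^\circ$, as in [7, theorem 4.7].

c) One may replace $\overline R$ by any complete lattice with an order anti-automorphism $s$, and $a\,\overline*\,c$ by $s(s^{-1}(a)*c)$. The proof is unchanged, with $L(f)=s^{-1}(f^\Delta(w))$ and $k(x)=s^{-1}(\psi(x,w))$. Thus, under the same assumptions on $*$, it covers the $(*,s)$-dualities of [7, section 5], studied further in [3].

## 3. The duals of $*$-dualities

We shall use the following standard fact of residuation theory (see [2]).

**Lemma 3.1.** *A mapping $P\colon E\to F$ between complete lattices preserves all infima if and only if some mapping $Q\colon F\to E$ satisfies*

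$$v\le P(u)\iff Q(v)\le u\qquad(u\in E,\ v\in F).\tag{3.1}$$

*In this case $Q(v)=\min\{u\mid v\le P(u)\}$.*

**Proof.** Suppose that $P$ preserves infima, and put $Q(v)=\inf\{u\mid v\le P(u)\}$. Then $P$ is non-decreasing and $v\le P(Q(v))$, whence (3.1). Conversely, (3.1) gives the formula for $Q$, and it shows that $v\le P(\inf_i u_i)$ and $v\le\inf_iP(u_i)$ both mean that $Q(v)\le u_i$ for all $i$. $\square$

The *dual* of a duality $\Delta$ is defined by $g^{\Delta'}=\inf\{f\mid f^\Delta\le g\}$. Lemma 3.1, with the order of $\overline R^W$ reversed, gives

$$f^\Delta\le g\iff g^{\Delta'}\le f\qquad(f\in\overline R^X,\ g\in\overline R^W).\tag{3.2}$$

This condition is symmetric, so the lemma also shows that $\Delta'$ is a duality and that $\Delta''=\Delta$.

Now let $*$ satisfy $(\alpha)$, and put

$$a*_lc=\inf\{b\mid a\le b*c\},\qquad a\diamond c=-((-a)*_lc)\qquad(a,c\in\overline R).$$

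The operation $\diamond$ is denoted by $\overline{*_l}$ in [7]. Lemma 3.1 gives

$$a\le b*c\iff a*_lc\le b.\tag{3.3}$$

Replacing $(a,b)$ by $(-b,-a)$, we obtain

$$a\,\overline*\,c\le b\iff a\le b\diamond c.\tag{3.4}$$

By the lemma again, $\diamond$ satisfies $(\alpha)$ and $\diamond_l=\overline*$. By definition, $\overline\diamond=*_l$.

**Theorem 3.2** ([7, theorem 3.7 and corollary 3.9]). *Let $*$ satisfy $(\alpha)$ and let $\Delta\colon\overline R^X\to\overline R^W$ be a duality.*

a) *$\Delta$ is a $*$-duality if and only if $\Delta'$ is a $\diamond$-duality.*

b) *$\Delta$ is a $\diamond$-duality if and only if $\Delta'$ is a $*$-duality.*

**Proof.** a) By (3.2)–(3.4), for all $f$, $g$ and $d$,

$$\begin{aligned}
(f*d)^\Delta\le g&\iff g^{\Delta'}\le f*d\iff g^{\Delta'}*_ld\le f,\\
f^\Delta\,\overline*\,d\le g&\iff f^\Delta\le g\diamond d\iff(g\diamond d)^{\Delta'}\le f.
\end{aligned}$$

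Two functions are equal exactly when they have the same majorants. So the two leftmost conditions are equivalent for all $f,g,d$ exactly when $\Delta$ is a $*$-duality. Since $\overline\diamond=*_l$, the two rightmost ones are equivalent for all $f,g,d$ exactly when $\Delta'$ is a $\diamond$-duality.

b) Apply a) to $\Delta'$ and use $\Delta''=\Delta$. $\square$

**Theorem 3.3** ([7, theorem 4.19]). *Let $*$ be commutative, have a neutral element and satisfy $(\alpha)$, and let $\Delta$ be a $*$-duality. Then* (2.1) *is the one and only coupling function for which*

$$g^{\Delta'}(x)=\sup_{w\in W}\{(-g(w))*_l(-\psi(x,w))\}\qquad(g\in\overline R^W,\ x\in X).\tag{3.5}$$

**Proof.** For an arbitrary $\psi$, denote the right-hand sides of (1.4) and (3.5) by $(Af)(w)$ and $(Bg)(x)$. By commutativity and (3.3),

$$Af\le g\iff\big[-g(w)\le f(x)*(-\psi(x,w))\text{ for all }x,w\big]\iff Bg\le f.$$

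Comparison with (3.2) shows that $B=\Delta'$ if and only if $A=\Delta$. By remark 2.2 a), the latter holds precisely for $\psi$ of (2.1). $\square$

**Corollary 3.4** ([7, theorem 4.25]). *Let $*$ satisfy $(\alpha)$, let $\diamond$ be commutative with neutral element $e$, and let $\Delta$ be a $*$-duality. Then each of the formulas*

$$\begin{aligned}
g^{\Delta'}(x)&=\sup_{w\in W}\{\psi(x,w)*_lg(w)\}&&(g\in\overline R^W,\ x\in X),\\
f^\Delta(w)&=\sup_{x\in X}\{(-f(x))\,\overline*\,(-\psi(x,w))\}&&(f\in\overline R^X,\ w\in W)
\end{aligned}$$

*holds for exactly one coupling function, namely $\psi(x,w)=(\chi_w)^{\Delta'}(x)$, where $\chi_w\in\overline R^W$ is formed with this $e$.*

**Proof.** By theorem 3.2, $\Delta'$ is a $\diamond$-duality. Apply remark 2.2 a) and theorem 3.3 to it, using $\overline\diamond=*_l$, $\diamond_l=\overline*$ and $\Delta''=\Delta$. $\square$

**Remark 3.5.** The chains of equivalences above are of a standard kind (compare [9, proposition 4.7] and the proof of [1, theorem 2.1]). Reading them in both directions removes the separate arguments which [7] uses for the converse in theorem 3.2 and for the uniqueness in theorem 3.3 (its theorems 2.17 and 4.18).

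## 4. Appendix: The operations for which the representation holds

Commutativity is the only assumption of theorem 2.1 which can be dropped, provided that distributivity is kept on both sides. The implication $2^\circ\Rightarrow1^\circ$ below is, up to sign, contained in [9, theorem 5.19].

**Theorem 4.1.** *For an arbitrary binary operation $*$ on $\overline R$, the following are equivalent:*

$1^\circ$. *For all non-empty sets $X$ and $W$, formula* (1.4) *defines a bijection from the coupling functions onto the $*$-dualities.*

$2^\circ$. *The operation $*$ is associative, has a neutral element, and satisfies $(\alpha)$ and*

$$c*\inf_{i\in I}b_i=\inf_{i\in I}(c*b_i)\qquad(\{b_i\}_{i\in I}\subseteq\overline R,\ c\in\overline R).\tag{4.1}$$

**Proof.** $2^\circ\Rightarrow1^\circ$. In the proof of theorem 2.1, commutativity served only to obtain (4.1) and the expansion of $f$. The former is now assumed, and the latter holds by remark 2.2 b).

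$1^\circ\Rightarrow2^\circ$. Take a one-element set $W$. Then $1^\circ$ says that the functionals satisfying (2.4) are exactly the $\langle k,\cdot\rangle$, and that each of them determines its $k$.

First let $X$ have one element. Every mapping $c\mapsto a*c$ satisfies (2.4), which gives (4.1) and associativity. The identity mapping satisfies (2.4), so there is an $e$ with $e*c=c$ for all $c$. Then $(a*e)*c=a*c$ for all $c$, and the uniqueness of $k$ gives $a*e=a$.

Next let $X=I\ne\emptyset$ and $k\equiv e$. The second condition in (2.4) is then (1.1) for this $I$.

Finally let $X=\{1,2\}$. The functional $f\mapsto f(1)$ satisfies (2.4), so it equals some $\langle k,\cdot\rangle$. Taking $f(1)=+\infty$ and $f(2)=c$, we get $k(2)*c=+\infty$ for all $c$. The choice $c=e$ gives $k(2)=+\infty$. Hence $(+\infty)*c=+\infty$ for all $c$, which is (1.1) for $I=\emptyset$. $\square$

**Remark 4.2.** In [7], theorem 4.9 b) and the equivalence in remark 4.15 a) are stated without $(\alpha)$, and in that generality they fail. To see this, extend ordinary multiplication on $R$ by adjoining first $-\infty$ and then $+\infty$ as absorbing elements. The resulting operation is commutative and associative, has neutral element $1$, and satisfies $(+\infty)*c=+\infty$.

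For $X=\{1,2\}$ and $\psi\equiv-1$, formula (1.4) gives $f^\Delta=-\min f$. With $f=(0,1)$ and $d=-1$ we obtain $(f*d)^\Delta=1$, whereas $f^\Delta\,\overline*\,d=0$. Theorem 4.14 of [7] assumes $(\alpha)$ and is not affected.

## References

[1] M. Akian, S. Gaubert and V. Kolokoltsov: Set coverings and invertibility of functional Galois connections. Contemp. Math. 377 (2005), 19–51. arXiv:math/0403441.

[2] T. S. Blyth and M. F. Janowitz: Residuation theory. Pergamon Press, 1972.

[3] J. Getán, J.-E. Martínez-Legaz and I. Singer: $(*,s)$-dualities. J. Math. Sci. 115 (2003), 2506–2541.

[4] A. Joyal and M. Tierney: An extension of the Galois theory of Grothendieck. Mem. Amer. Math. Soc. 51 (1984), no. 309.

[5] G. L. Litvinov and G. B. Shpiz: Kernel theorems and nuclearity in idempotent mathematics. An algebraic approach. arXiv:math/0609033 (2006).

[6] J.-E. Martínez-Legaz and I. Singer: $\vee$-dualities and $\perp$-dualities. Optimization 22 (1991), 483–511.

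[7] J.-E. Martínez-Legaz and I. Singer: Dualities associated to binary operations on $\overline R$. J. Convex Anal. 2 (1995), 185–209.

[8] C. Russo: Quantale modules, with applications to logic and image processing. Ph.D. thesis, University of Salerno, 2007. arXiv:0909.4493.

[9] C. Russo: Quantale modules and their operators, with applications. J. Logic Comput. 20 (2010), 917–946. arXiv:1002.0968.

[10] C. Russo: Quantales and their modules: projective objects, ideals, and congruences. arXiv:1706.00135 (2017).

[11] I. Singer: Conjugation operators. In: Selected topics in operations research and mathematical economics (G. Hammer and D. Pallaschke, eds.). Lecture Notes in Econ. and Math. Systems 226, Springer-Verlag, Berlin, 1984, pp. 80–97.

[12] I. Stubbe: Categorical structures enriched in a quantaloid: tensored and cotensored categories. Theory Appl. Categ. 16 (2006), 283–306. arXiv:math/0411366.
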